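# Queues with service resetting: exact conditions for jobs of unknown size

Claude

*Autonomous unpublished manuscript*

## Abstract

In an $S\&X$ queue, resetting a service redraws the server slowdown $S$ but not the job size $X$. Bonomo, Yechiali and Reuveni (2023) gave sufficient conditions for Poissonian resetting to lower the mean service time. When the service time is $S\times X$, their condition is that the coefficient of variation $CV_S$ exceeds one. Here we obtain necessary and sufficient conditions, valid against all resetting policies that do not observe the job size. Throughout, $S$ and $X$ have finite means.

For the multiplicative model in which $S$ has a unimodal hazard rate, the deciding quantity is $J=\mathrm{Cov}(S,\ln S)/\mathbf E[S]$. If $J<1$, there is a job size distribution for which no policy lowers the mean service time, even when $CV_S>1$. If $J>1$, a single power-law timer lowers the mean service time of every job size. It also reduces first-come-first-served single-server waiting times in the increasing convex order, for every arrival process. Under the same hazard assumption we find the exact threshold for job sizes with a finite moment of order $\alpha$. The coefficient of variation is the case $\alpha=2$.

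With no assumption on the hazard rate, we determine the best worst-case performance of independent, identically distributed timers in the multiplicative model, for sizes bounded away from zero. We also decide exactly when resetting helps in the additive model.

## 1. Introduction

A download that refuses to finish poses a familiar dilemma. The connection may be slow, in which case it pays to start again. Or the file may be large, in which case starting again wastes what has been done. The elapsed time alone does not say which explanation is right.

When all jobs are alike, only the first explanation is possible, and the theory is well developed. Resetting at fixed intervals is optimal (Luby et al., 1993; Pal & Reuveni, 2017). Moment inequalities certify that a useful timer exists (Eliazar & Reuveni, 2020; Nikitin & Belan, 2023), and the laws that every timer improves have been characterized (Vidmar, 2019). Bonomo et al. (2022) showed how such resetting shortens queues.

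The $S\&X$ model of Gardner et al. (2017) accommodates both explanations. A service attempt takes a time $f(X,S)$, where the size $X$ belongs to the job and the slowdown $S$ is redrawn at each attempt. Bonomo et al. (2023) studied resetting in the multiplicative model, $f(x,s)=xs$, and in the additive model, $f(x,s)=x+s$. In the former they found that slow Poissonian resetting helps when $CV_S>1$. This condition does not mention $X$, which suggests that the usefulness of resetting is a property of the server alone.

However, that condition comes from a first-order expansion of one policy, and the first-order term contains $\mathbf E[X^2]$. It says nothing about job sizes of infinite variance, and when it fails, some other policy may still succeed. Moreover, each failed attempt is evidence that the job is large, so there is no reason to reuse the same timer.

Several works address parts of this problem. Anselmi and Walton (2022) gave the exact condition for a single timeout to reduce the load. Streeter et al. (2007) approximated optimal restart schedules for mixtures of instances. Evans and Ray (2025) showed that random timers can beat fixed ones when the target of a diffusive search lies at a random distance. Kuśmierz and Toyoizumi (2019) introduced a protocol that needs no knowledge of the time scale, and left open the criterion for it to be useful.

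In this work, we determine when any policy can help. Let $S$ and $X$ be independent and positive, with finite means, and let $S_1,S_2,\dots$ be independent copies of $S$. A *policy* is a sequence of timers $R_1,R_2,\dots\in(0,\infty]$ with an arbitrary joint law, independent of $X,S_1,S_2,\dots$. Attempt $k$ completes the job if $f(X,S_k)\le R_k$. Otherwise it is discarded after time $R_k$. The service time is infinite if no attempt succeeds.

This describes every resetting rule that learns nothing about a job except that it is unfinished. The rule may depend on the laws of $S$ and $X$. We say that *resetting helps* if some policy has mean service time strictly below $\mathbf E[f(X,S)]$. A *renewal policy* has independent timers distributed as one variable $R$, as in Bonomo et al. (2023).

The paper is organized as follows. In Sec. 2 we give a sign condition under which one reset decides whether any policy can help. In Sec. 3 we treat the multiplicative model. Subsection 3.1 gives the exact thresholds for unimodal hazard rates. Subsection 3.2 identifies the best renewal policies for a general slowdown. Subsection 3.3 answers the question of Kuśmierz and Toyoizumi for unimodal hazard rates, and Subsection 3.4 revisits a web page example. In Sec. 4 we treat the additive model, and in Sec. 5 we pass from service times to waiting times. Section 6 concludes, and the longer derivations are in the Appendix.

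We write $\mu=\mathbf E[S]$, $\bar F(u)=\Pr(S>u)$, $\Pi(u)=\mathbf E[(S-u)^+]$ and $\tilde S(r)=\mathbf E[e^{-rS}]$. Here $y^\pm=\max(\pm y,0)$, and $S'$ is an independent copy of $S$.

## 2. $S\&X$ queues with general resetting policies

Let $f$ be the product or the sum. Put $b(x)=\mathbf E[f(x,S)]$ and $q(x,t)=\Pr(f(x,S)>t)$. Resetting a job of size $x$ once, at time $t$, saves on average

$$G(x,t)=\mathbf E[(f(x,S)-t)^+]-b(x)q(x,t),\qquad G(x,\infty)=0. \tag{1}$$

An attempt with timer $t$ therefore has mean duration $b(x)(1-q(x,t))-G(x,t)$.

Consider deterministic timers $t_1,t_2,\dots$, and let $w_k(x)=\prod_{j\le k}q(x,t_j)$ be the probability that the first $k$ attempts fail. By telescoping, the mean time spent in the first $n$ attempts is

$$b(x)\bigl(1-w_n(x)\bigr)-\sum_{k=1}^n w_{k-1}(x)\,G(x,t_k). \tag{2}$$

The weights $w_k$ are nondecreasing in $x$.

Say that a function $\varphi$ *crosses downward* if there are no $x<x'$ with $\varphi(x)<0<\varphi(x')$. Let $w$ be nondecreasing with values in $[0,1]$. Put $\theta=\sup\{w(x):\varphi(x)>0\}$, with $\sup\emptyset=0$. If $\varphi$ crosses downward, then $w\le\theta$ where $\varphi>0$ and $w\ge\theta$ where $\varphi<0$. Hence

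$$w(x)\varphi(x)\le\theta\,\varphi(x)\quad\text{for all }x. \tag{3}$$

This is the classical single-crossing argument (Karlin & Novikoff, 1963).

**Theorem 1.** *Suppose that $G(\cdot,t)$ crosses downward for every $t$. Then resetting helps if and only if $\mathbf E[G(X,t)]>0$ for some $t>0$.*

*Proof.* If such a $t$ exists, reset once at $t$. This direction is the condition of Anselmi and Walton (2022, Theorem 2).

Suppose that no such $t$ exists. By conditioning, we may take the timers to be deterministic. Equation (3) gives $\mathbf E[w_{k-1}(X)G(X,t_k)]\le0$ for every $k$. By Eq. (2), the mean service time is at least $\mathbf E[b(X)(1-w_n(X))]$ for every $n$. If that mean is finite, then $w_n(X)\to0$ almost surely, and the bound tends to $\mathbf E[b(X)]$. ∎

The sign condition cannot be dropped. In the multiplicative model, let $S$ be $1$ or $4$ with equal probabilities. Let $X$ be $7$ or $12$ with probabilities $4/5$ and $1/5$. On $(0,7)$, $[7,12)$, $[12,28)$ and $[28,48)$, the saving $\mathbf E[G(X,t)]$ equals

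$$-t,\qquad 0.6(7-t),\qquad 0.5(12-t),\qquad 0.1(18-t),$$

and it vanishes afterwards. No single reset helps. Yet the timers $7,12,\infty$ lower the mean from $20$ to $19.7$.

## 3. Multiplicative $S\&X$ queues

For $f(x,s)=xs$, Eq. (1) becomes $G(x,t)=x\,g(t/x)$, where

$$g(u)=\Pi(u)-\mu\bar F(u)=\mu\Pr(S\le u)-\mathbf E[\min(S,u)]. \tag{4}$$

The two forms show that

$$g^-(u)\le\min\{u,\mu\bar F(u)\}\le\min\{u,\mu^2/u\}. \tag{5}$$

For $\beta>0$, define $\Delta(\beta)=\int_0^\infty g(u)u^{\beta-2}\,du$. If $\mathbf E[S^\beta]<\infty$, Eq. (5) shows that the negative part is integrable, and

$$\Delta(\beta)=\frac{\mathbf E[S^\beta]-\beta\mu\,\mathbf E[S^{\beta-1}]}{\beta(\beta-1)}\in(-\infty,\infty]\qquad(\beta\ne1). \tag{6}$$

To obtain Eq. (6), integrate the first form in Eq. (4) when $\beta>1$, and the second when $\beta<1$.

For $\beta=1$, write

$$g(u)=\tfrac12\mathbf E\bigl[(S-S')(\mathbf 1_{S>u}-\mathbf 1_{S'>u})\bigr]-u\bar F(u).$$

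The variable inside the expectation is nonnegative. Integrating against $du/u$ gives

$$\Delta(1)=\mu(J-1),\qquad J=\frac{\mathbf E[(S-S')(\ln S-\ln S')]}{2\mu}=\frac{\mathrm{Cov}(S,\ln S)}{\mathbf E[S]}. \tag{7}$$

The first expression for $J$ defines it in $[0,\infty]$ for every $S$. An exponential slowdown has $g\equiv0$ and $J=1$.

### 3.1. The exact threshold

We say that $S$ has a *unimodal hazard rate* if $\bar F(u)=\exp(-\int_0^u h)>0$ for all $u$, where $h$ is nondecreasing on $(0,u_*)$ and nonincreasing on $(u_*,\infty)$ for some $u_*\in[0,\infty]$. This class contains the log-normal, Inverse Gaussian, Gamma, Weibull and Pareto laws (see Glaser, 1980). In particular, it contains every slowdown used in the examples of Bonomo et al. (2023).

Let $m(u)=\Pi(u)/\bar F(u)$ be the mean residual slowdown, so that $g=\bar F\,(m-\mu)$. For a unimodal hazard rate there is $u_0\in[0,\infty]$ such that (Appendix 7.1)

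$$m\le\mu\ \text{ on }[0,u_0],\qquad m>\mu\ \text{ and }m\text{ is nondecreasing on }(u_0,\infty). \tag{8}$$

Thus $g\le0$ up to $u_0$ and $g>0$ beyond it. It follows that $x\mapsto xg(t/x)$ crosses downward, so Theorem 1 applies to every $X$. Resetting helps exactly when

$$\mathcal G(t):=\mathbf E[Xg(t/X)]>0\quad\text{for some }t>0. \tag{9}$$

We can now determine when the server alone guarantees a benefit.

**Theorem 2.** *Let $S$ be non-exponential with a unimodal hazard rate, and let $\alpha\ge1$. In the multiplicative model, resetting helps for every $X$ with $\mathbf E[X^\alpha]<\infty$ if and only if*

$$\begin{cases}\mathrm{Cov}(S,\ln S)\ge\mathbf E[S], & \alpha=1,\\[2pt] \mathbf E[S^\alpha]\ge\alpha\,\mathbf E[S]\,\mathbf E[S^{\alpha-1}], & \alpha>1.\end{cases} \tag{10}$$

*An infinite left-hand side satisfies the condition.*

*Proof.* First let $u_0=\infty$. Then $g\le0$, so resetting never helps. Since $(\ln\Pi)'=-1/m\le-1/\mu$, all positive moments of $S$ are finite. Since $S$ is not exponential, $g\not\equiv0$. Hence $\Delta(\alpha)<0$ and Eq. (10) fails.

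Now let $u_0<\infty$. Then $g^-(u)u^{\beta-2}$ is integrable for every $\beta>0$. For large $u$, the function $g=\Pi\,(1-\mu/m)$ exceeds a positive multiple of $\Pi$, so $\mathbf E[S^\alpha]=\infty$ implies $\Delta(\alpha)=\infty$. With Eqs. (6) and (7), this shows that Eq. (10) is equivalent to $\Delta(\alpha)\ge0$. The substitution $t=Xu$ gives

$$\int_0^\infty\mathcal G(t)\,t^{\beta-2}\,dt=\mathbf E[X^\beta]\,\Delta(\beta),\qquad0<\beta\le\alpha. \tag{11}$$

If $\Delta(\alpha)>0$, then $\mathcal G$ is positive somewhere, and resetting helps.

If $\Delta(\alpha)=0$, then $u_0>0$. Suppose that $\mathcal G\le0$ everywhere. Equation (11) forces $\mathcal G=0$ almost everywhere, and then $\Delta(\alpha/2)=0$. This contradicts

$$\Delta(\alpha/2)=\int_0^\infty g(u)u^{\alpha-2}\bigl(u^{-\alpha/2}-u_0^{-\alpha/2}\bigr)\,du<0.$$

If $\Delta(\alpha)<0$, Appendix 7.2 constructs an $X\ge1$ with $\mathbf E[X^\alpha]<\infty$ and $\mathcal G\le0$ everywhere. By Theorem 1, no policy helps for this $X$. ∎

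For constant $X$ and $\beta=2$, Eq. (11) is the averaging identity of Eliazar and Reuveni (2020). At $\alpha=2$, Eq. (10) reads $CV_S\ge1$. So, under the assumptions of Theorem 2, the coefficient of variation is the exact threshold for job sizes of finite variance. For all job sizes of finite mean, it must be replaced by $J$.

Pareto sizes give an explicit illustration. If $\Pr(X>x)=x^{-a}$ for $x\ge1$, with $a>1$, then

$$\mathcal G(t)=a\,t^{1-a}\int_0^t g(u)u^{a-2}\,du. \tag{12}$$

By Eqs. (8) and (9), resetting helps for this $X$ if and only if $\Delta(a)>0$.

### 3.2. Power-law resetting

The policy in Theorem 2 may depend on the law of $X$. We now seek one renewal policy that serves all sizes, and we drop the assumption on the hazard rate.

Let $V_R(x)$ be the service time of a job of size $x$ under the timer $R$. The usual renewal formula and Eq. (4) give

$$\frac{\mathbf E[V_R(x)]}{x}=\frac{\mathbf E[\min(S,R/x)]}{\Pr(xS\le R)}=\mu-\frac{\mathbf E[g(R/x)]}{\Pr(xS\le R)}. \tag{13}$$

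Consider the power-law timers

$$\Pr(R>t)=\min\{1,(\tau/t)^c\},\qquad \tau>0,\quad 0\le c<1, \tag{14}$$

where $c=0$ means no resetting. Nagar and Gupta (2016) studied such timers for diffusion. Substituting Eq. (14) into Eq. (13) yields

$$\frac{\mathbf E[V_R(x)]}{x}\le\frac{\mathbf E[S^{1-c}]}{(1-c)\,\mathbf E[\min\{(x/\tau)^c,S^{-c}\}]}\ \xrightarrow[\ x/\tau\to\infty\ ]{}\ \kappa(c):=\frac{\mathbf E[S^{1-c}]}{(1-c)\,\mathbf E[S^{-c}]}. \tag{15}$$

Here $\kappa(c)=0$ if $\mathbf E[S^{-c}]=\infty$. By monotone convergence, the left-hand side also tends to $\kappa(c)$.

**Theorem 3.** *Consider renewal policies in the multiplicative model, with any positive $S$ of finite mean.*

*(a) A timer with $\mathbf E[V_R(x)]<\mu x$ for all $x>0$ exists if and only if $J>1$.*

*(b) For every $x_0>0$,*

$$\inf_R\ \sup_{x\ge x_0}\frac{\mathbf E[V_R(x)]}{x}=\inf_{0\le c<1}\kappa(c), \tag{16}$$

*and the timers (14) approach this value. If $J>1$, the value is strictly below $\mu$.*

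*(c) If $S$ has a unimodal hazard rate and $\kappa(c)<\mu$, then for every $\tau$ the timer (14) satisfies $\mathbf E[V_R(x)]<\mu x$ for all $x>0$.*

*Proof.* (a) By Eq. (13), we need $\mathbf E[g(R/x)]>0$ for all $x$. Necessity follows from

$$\int_0^\infty\mathbf E[g(R/x)]\,\frac{dx}{x}=\Pr(R<\infty)\,\Delta(1).$$

For sufficiency, give $\ln R$ the density $\frac\varepsilon2e^{-\varepsilon|v|}$. The triangle inequality gives

$$\mathbf E[g(R/x)]\ge\frac\varepsilon2e^{-\varepsilon|\ln x|}\int_{-\infty}^\infty\Bigl(g^+(e^s)e^{-\varepsilon|s|}-g^-(e^s)e^{\varepsilon|s|}\Bigr)ds.$$

The integral does not depend on $x$. By Eq. (5), it tends to $\Delta(1)>0$ as $\varepsilon\downarrow0$.

(b) The upper bound is Eq. (15) with $\tau\downarrow0$. The lower bound is proved in Appendix 7.3.

For $0<c<1$, Eq. (6) shows that $\kappa(c)<\mu$ is equivalent to $\Delta(1-c)>0$. Fatou's lemma for $g^+$ and dominated convergence for $g^-$ give $\liminf_{c\downarrow0}\Delta(1-c)\ge\Delta(1)$. So $J>1$ implies $\kappa(c)<\mu$ for small $c>0$.

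(c) We have

$$\mathbf E[g(R/x)]=c\,(\tau/x)^c\int_{\tau/x}^\infty g(u)u^{-c-1}\,du.$$

If $\tau/x\ge u_0$, the integrand is positive. Otherwise the integral is at least $\Delta(1-c)>0$. ∎

Power laws thus play the role, among renewal policies for unknown sizes, that fixed timers play for known sizes. The result is analogous to Gal's (1980) theorem that geometric strategies are minimax in scale-invariant search games.

### 3.3. Scale-free resetting

Kuśmierz and Toyoizumi (2019) reset at rate $a/t$, where $t$ is the total elapsed time and $a>0$. Assume $\mathbf E|\ln S|<\infty$, so that $\Phi(r)=\int_r^\infty\tilde S(v)\,dv/v$ is finite. Their Eq. (22) gives the mean completion time of a unit job as

$$T_a=a\int_0^\infty\frac{1-\tilde S(r)}{r^2}\,e^{-a\Phi(r)}\,dr.$$

Put $\hat g(r)=r\int_0^\infty g(u)e^{-ru}du=\mu\tilde S(r)-(1-\tilde S(r))/r$. Since $a\int_0^\infty\tilde S(r)e^{-a\Phi(r)}dr/r=1$,

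$$\mu-T_a=a\int_0^\infty\hat g(r)\,e^{-a\Phi(r)}\,\frac{dr}r,\qquad\text{while}\qquad\int_0^\infty\hat g(r)\,\frac{dr}r=\Delta(1). \tag{17}$$

Hence $(\mu-T_a)/a\to\mu(J-1)$ as $a\downarrow0$, and $J>1$ gives $T_a<\mu$ for small $a$.

Now let the hazard rate be unimodal. If $u_0<\infty$, then $e^{ru_0}\hat g(r)/r$ is nonincreasing by Eq. (8). If $u_0=\infty$, then $\hat g\le0$. In both cases $\hat g$ crosses downward. Applying Eq. (3) with $w=e^{-a\Phi}$ shows that $J\le1$ implies $T_a\ge\mu$ for all $a$.

**Corollary.** *If $S$ has a unimodal hazard rate and $\mathbf E|\ln S|<\infty$, then scale-free resetting lowers the mean for some $a$ if and only if $J>1$.*

### 3.4. Web page loading time example

Let $S$ be log-normal with shape parameter $\sigma$. Then

$$J=\sigma^2,\qquad\frac{\mathbf E[S^\alpha]}{\mu\,\mathbf E[S^{\alpha-1}]}=e^{(\alpha-1)\sigma^2},\qquad\frac{\kappa(c)}{\mu}=\frac{e^{-c\sigma^2}}{1-c}.$$

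The threshold in Theorem 2 is $\sigma^2\ge\ln\alpha/(\alpha-1)$. It rises from $\ln2$ at $\alpha=2$ to $1$ at $\alpha=1$.

Bonomo et al. (2023) model web page loading with $\sigma=0.99$. This gives $CV_S\simeq1.29$, but $J=0.9801<1$. By Eq. (12), if page sizes are Pareto with index $1<a\le1.04$, no refreshing policy lowers the mean loading time.

For $\sigma>1$, the best exponent is $c=1-\sigma^{-2}$. The value in Eq. (16) is then $\mu\,\sigma^2e^{1-\sigma^2}$.

## 4. Additive $S\&X$ queues

For $f(x,s)=x+s$, Eq. (1) becomes

$$G(x,t)=\mathbf E\bigl[(S-\mu-t)\mathbf 1_{S>t-x}\bigr]. \tag{18}$$

When $\Pr(S>t-x)>0$, this has the sign of $\mathbf E[S\mid S>t-x]-\mu-t$, which is nonincreasing in $x$. Otherwise it vanishes. So $G(\cdot,t)$ crosses downward for every slowdown distribution.

**Theorem 4.** *Consider the additive model, with any positive $S$ and $X$ of finite mean.*

*(a) Resetting helps if and only if, for some $t>0$ with $\Pr(S+X>t)>0$,*

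$$\mathbf E[S\mid S+X>t]>t+\mathbf E[S]. \tag{19}$$

*(b) For $\alpha>1$, resetting helps for every $X$ with $\mathbf E[X^\alpha]<\infty$ if and only if $\mathbf E[S^\alpha]=\infty$. For $\alpha=1$, the corresponding condition is $\mathbf E[S(\ln S)^+]=\infty$.*

*Proof.* Part (a) is Theorem 1 combined with Eq. (18).

For (b), first suppose that the stated moment of $S$ is finite, so that $\int_1^\infty\Pi(t)t^{\alpha-2}dt<\infty$. Define $X$ by $\Pr(X>t)=\min\{1,\Pi(t)/t\}$. Then $\mathbf E[X^\alpha]<\infty$. Equation (18) gives $G(x,t)\le\Pi(t)$ for all $x$, and $G(x,t)=-t$ for $x>t$. Therefore

$$\mathbf E[G(X,t)]\le\Pi(t)\Pr(X\le t)-t\Pr(X>t)\le0,$$

and no policy helps.

Conversely, suppose that no policy helps for some $X$ with $\mathbf E[X^\alpha]<\infty$. With $B=S+X$, Eq. (1) gives

$$\mathbf E[(B-t)^+]\le\mathbf E[(X+\mu)\mathbf 1_{B>t}]\quad\text{for all }t>0.$$

For $\alpha>1$, integrate against $(\alpha-1)t^{\alpha-2}dt$ on $(0,M)$, and put $B_M=\min(B,M)$. This yields $\mathbf E[B_M^\alpha]\le\alpha\,\mathbf E[(X+\mu)B_M^{\alpha-1}]$. By Hölder's inequality, $\mathbf E[B_M^\alpha]\le\alpha^\alpha\,\mathbf E[(X+\mu)^\alpha]$. Letting $M\to\infty$ shows that $\mathbf E[S^\alpha]<\infty$.

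For $\alpha=1$, Eq. (18) gives $\mathbf E[S\mathbf 1_{S>t}]\le(\mu+t)\Pr(B>t)$. Integrating against $dt/t$ on $(1,\infty)$ gives $\mathbf E[S(\ln S)^+]\le(\mu+1)\mathbf E[B]<\infty$. ∎

When both variances are finite,

$$\int_0^\infty\mathbf E[G(X,t)]\,dt=\tfrac12\Bigl(\mathrm{Var}(S)-\mathrm{Var}(X)-\mathbf E[S+X]^2\Bigr).$$

The additive condition of Bonomo et al. (2023) says that this integral is positive. Equation (19) asks only that the integrand be positive somewhere, and it is also necessary.

## 5. Waiting times and the $S\&X$-M/G/1 queue

A smaller mean service time does not by itself give shorter waits, because resetting could increase variability. We now show that this cannot happen for unimodal hazard rates when the timer helps each size separately.

Write $Y\le_{\rm icx}Z$ if $\mathbf E[(Y-z)^+]\le\mathbf E[(Z-z)^+]$ for all real $z$. Equivalently, every nondecreasing convex cost has no larger a mean under $Y$ than under $Z$.

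Let $S^{(t)}$ be the service time of a unit job that is reset once, at time $t$. Its saving at level $z$ is

$$\Psi(t,z):=\mathbf E[(S-z)^+]-\mathbf E[(S^{(t)}-z)^+]=\begin{cases}g(t),&z\le t,\\ \Pi(z)-\bar F(t)\,\Pi(z-t),&z>t.\end{cases} \tag{20}$$

For a unimodal hazard rate, this saving is bounded below by a multiple of the mean saving (Appendix 7.4):

$$\Psi(t,z)\ge\theta(z)\,g(t)\quad\text{for all }t,\qquad\theta(z)=\begin{cases}1,&z\le u_0,\\ \Pi(z)/\Pi(u_0),&z>u_0.\end{cases} \tag{21}$$

The multiplier does not depend on $t$, so the inequality can be averaged over any timer.

**Theorem 5.** *In the multiplicative model, let $S$ have a unimodal hazard rate.*

*(a) If a renewal policy satisfies $\mathbf E[V_R(x)]\le\mu x$, then $V_R(x)\le_{\rm icx}xS$.*

*(b) Let $J>1$, and use a timer (14) with $\kappa(c)<\mu$. Consider an initially empty first-come-first-served single-server queue. Arrival times and job sizes may have any joint law, independent of the slowdowns and timers. Then the waiting time and the sojourn time of every job are no larger, in the order $\le_{\rm icx}$, than without resetting.*

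*Proof.* (a) By scaling, take $x=1$. Equation (13) gives $\mathbf E[g(R)]\ge0$, so Eq. (21) gives $S^{(R)}\le_{\rm icx}S$.

Let $Y_n$ be the service time when only the first $n$ attempts can be reset, so that $Y_0=S$. Then $Y_{n+1}$ equals $S$ if $S\le R$, and equals $R+Y_n'$ otherwise, where $Y_n'$ is an independent copy of $Y_n$. If $Y_n\le_{\rm icx}S$, conditioning on $(S,R)$ gives

$$Y_{n+1}\le_{\rm icx}S^{(R)}\le_{\rm icx}S.$$

Since $Y_n\to V_R(1)$ almost surely, Fatou's lemma proves (a).

(b) Condition on the sizes and on the interarrival times $A_i$. The service times $V_i$ are then independent. By Theorem 3(c) and part (a), resetting lowers each of them in the order $\le_{\rm icx}$.

The waiting time of job $n$ is $\max_{1\le j\le n}\sum_{i=j}^{n-1}(V_i-A_i)$, and its sojourn time is this plus $V_n$. Both are nondecreasing and convex in each $V_i$. Replacing the service times one at a time proves (b). This last step is standard (Müller & Stoyan, 2002). ∎

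For Poisson arrivals of rate $\lambda$, the improvement is explicit. In the setting of (b), assume that $S$ and $X$ have finite second moments, and let $\tau\downarrow0$. For a unit job, the renewal equation gives

$$\Pr(S\le R)\,\mathbf E[V_R(1)^2]=\mathbf E[\min(S,R)^2]+2\,\mathbf E[R\,\mathbf 1_{R<S}]\,\mathbf E[V_R(1)].$$

Dividing by $\tau^c$ and passing to the limit yields

$$\mathbf E[V_R(1)^2]\to\kappa_2(c)=\frac{2\,\mathbf E[S^{2-c}]}{(2-c)\,\mathbf E[S^{-c}]}+2c\,\kappa(c)^2.$$

Part (a) supplies the domination needed to average over $X$. If $\rho=\lambda\kappa(c)\mathbf E[X]<1$, the Pollaczek–Khinchine formula shows that the mean number of jobs in the system tends to

$$\mathbf E[L]=\rho+\frac{\lambda^2\kappa_2(c)\,\mathbf E[X^2]}{2(1-\rho)}. \tag{22}$$

For example, take a log-normal slowdown with $\sigma^2=2$, and $c=1/2$. Then $\kappa/\mu=2/e\simeq0.736$ and $\kappa_2/\mathbf E[S^2]\simeq0.254$. At an original utilization of $0.9$, the mean waiting time falls about thirteen-fold. The factor is the same for every job size distribution of finite variance.

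## 6. Conclusions

We asked when a server that cannot see job sizes should reset at all. In the additive model, Eq. (19) answers this for all distributions of finite mean and all policies. In the multiplicative model with a unimodal hazard rate, Eq. (9) answers it for each job size distribution, and Eq. (10) answers it for each moment class.

In the latter setting, the value $J=1$ separates two kinds of server. Below it, some job size distribution defeats every policy. Above it, one timer lowers the mean service time of every size and improves first-come-first-served waiting times for every input.

Three questions remain open. We have not found the threshold against all policies for general hazard rates in the multiplicative model, where the example of Sec. 2 shows that one reset no longer decides. The optimality in Eq. (16) is among renewal policies only. Finally, our impossibility results do not cover servers that can resume an abandoned attempt or run several attempts at once.

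## 7. Appendix

### 7.1. Derivation of Eq. (8)

The shape of $m$ is classical (Gupta & Akman, 1995), and we include a short proof. Almost everywhere, $m'=D/\bar F$, where

$$D(t)=h(t)\Pi(t)-\bar F(t)=\int_t^\infty\bigl(h(t)-h(u)\bigr)\bar F(u)\,du.$$

For $t>u_*$, we have $D(t)\ge0$. For $s<t<u_*$,

$$D(t)-D(s)=\bigl(h(t)-h(s)\bigr)\Pi(t)+\int_s^t\bigl(h(u)-h(s)\bigr)\bar F(u)\,du\ge0.$$

So $m$ is first nonincreasing and then nondecreasing, and either phase may be empty. Since $m(0)=\mu$, Eq. (8) holds with $u_0=\inf\{u:m(u)>\mu\}$.

### 7.2. Construction of the job size in Theorem 2

We need a version of a theorem of Ruzsa and Székely (1983) on making a convolution have one sign. We prove it directly.

Let $u_0<\infty$ and $\Delta(\alpha)=-2\eta<0$, so that $u_0>0$. The function $\gamma(v)=e^{(\alpha-1)v}g(e^v)$ is integrable, with integral $-2\eta$. Choose $M>\ln u_0$ so that $\gamma_2=\gamma\mathbf 1_{(M,\infty)}\ge0$ has integral below $\eta$. Put $\gamma_1=\gamma-\gamma_2$. Then $\int\gamma_1\le-2\eta$, and $\gamma_1^+$ has compact support.

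Let $p(v)=e^{-\varepsilon|v|}$. For small enough $\varepsilon>0$,

$$(\gamma_1*p)(v)\le p(v)\int\bigl(\gamma_1^+(s)e^{\varepsilon|s|}-\gamma_1^-(s)e^{-\varepsilon|s|}\bigr)ds\le-\eta\,p(v).$$

The function $\chi=p+\sum_{n\ge1}\eta^{-n}\gamma_2^{*n}*p$ is positive, bounded and integrable. It satisfies $\gamma_1*\chi\le-\eta\chi$ and $\gamma_2*\chi=\eta(\chi-p)$. Hence $\gamma*\chi\le0$, and for every $t$,

$$\int_0^\infty xg(t/x)\,x^{-\alpha-1}\chi(\ln x)\,dx=t^{1-\alpha}(\gamma*\chi)(\ln t)\le0.$$

By Eq. (3) with $w=\mathbf 1_{[1,\infty)}$, the integral over $x\ge1$ is also nonpositive. Let $X$ have density proportional to $x^{-\alpha-1}\chi(\ln x)$ on $[1,\infty)$. Then $\mathcal G\le0$ everywhere, and $\mathbf E[X^\alpha]$ is proportional to $\int_0^\infty\chi<\infty$.

### 7.3. Derivation of the lower bound in Eq. (16)

Let $\kappa^*=\inf_c\kappa(c)$. We may assume $\kappa^*>0$, so that $\mathbf E[S^{-c}]<\infty$ for $0\le c<1$. By scaling, take $x_0=1$. Put $N(t)=\Pr(R\ge t)$. The numerator and denominator of the first ratio in Eq. (13) are

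$$\psi(x)=\int_0^\infty\bar F(u)N(xu)\,du\le\mu,\qquad\phi(x)=\mathbf E[N(xS)].$$

Suppose that $\psi\le K\phi$ on $[1,\infty)$, with $K<\infty$. We must show that $K\ge\kappa^*$. For every weight $\omega\ge0$,

$$\int_0^\infty\omega\psi\,\frac{dx}x\le K\int_0^\infty\omega\phi\,\frac{dx}x+\mu\int_0^1\omega\,\frac{dx}x. \tag{23}$$

Let $c_0$ be the supremum of those $c>0$ with $\mathbf E[R^c]<\infty$, and let $c_0=0$ if there are none.

*Case $c_0\ge1$.* Take $\omega(x)=x^c$ with $0<c<1$. The left-hand side of Eq. (23) is

$$A_c=\frac{\mathbf E[R^c]\,\mathbf E[S^{1-c}]}{c(1-c)}<\infty,$$

and the first integral on the right is $A_c/\kappa(c)$. Thus $1\le K/\kappa^*+\mu/(cA_c)$. Since $\psi(x)\ge\psi(1)/x$ for $x\ge1$, we have $A_c\ge\psi(1)/(1-c)$. Letting $c\uparrow1$ gives $K\ge\kappa^*$.

*Case $c_0<1$.* Fix $0<\varepsilon<1-c_0$ and take $\omega(x)=\min\{x^{c_0+\varepsilon},Mx^{c_0-\varepsilon}\}$. By the definition of $c_0$, the integral $I_M=\int_0^\infty\omega N\,dx/x$ is finite and tends to infinity with $M$. Also,

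$$u^{-c_0}e^{-\varepsilon|\ln u|}\le\frac{\omega(y/u)}{\omega(y)}\le u^{-c_0}e^{\varepsilon|\ln u|}.$$

Substituting $y=xu$ on the left of Eq. (23) and $y=xS$ on the right, and dividing by $I_M$, gives

$$\int_0^\infty\bar F(u)u^{-c_0}e^{-\varepsilon|\ln u|}\,du\le K\,\mathbf E\bigl[S^{-c_0}e^{\varepsilon|\ln S|}\bigr]+\frac{\mu}{(c_0+\varepsilon)I_M}.$$

The expectation is finite because $c_0+\varepsilon<1$ and $\mu<\infty$. Let $M\to\infty$ and then $\varepsilon\downarrow0$. This gives $K\ge\kappa(c_0)\ge\kappa^*$.

### 7.4. Derivation of Eq. (21)

*Case $z\le u_0$.* For $t\ge z$ there is equality. For $t<z$, put $d(u)=\bar F(t+u)-\bar F(t)\bar F(u)$.

The function $\ln[\bar F(t)\bar F(u)/\bar F(t+u)]$ vanishes at $u=0$ and has derivative $h(t+u)-h(u)$. This derivative is nonnegative for $u<u_*-t$, nonincreasing for $u_*-t<u<u_*$, and nonpositive for $u>u_*$. So the function first rises and then falls, and $d$ is first nonpositive and then nonnegative.

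Since $\int_0^\infty d=g(t)\le0$, every partial integral of $d$ is nonpositive. Therefore

$$\Psi(t,z)-g(t)=-\int_0^{z-t}d(u)\,du\ge0. \tag{24}$$

*Case $z>u_0$.* We use $(\ln\Pi)'=-1/m$ and consider three ranges of $t$.

If $t\ge z$, then $\Psi=g\ge0$ and $\theta(z)\le1$, so Eq. (21) holds.

If $u_0\le t<z$, Eq. (8) gives $m(t+u)\ge m(u)$ for all $u\ge0$. Integrating over $0\le u\le z-t$ yields $\Pi(z-t)/\mu\le\Pi(z)/\Pi(t)$. Since $g(t)\ge0$,

$$\Psi(t,z)\ge\frac{\Pi(z)}{\Pi(t)}\,g(t)\ge\theta(z)\,g(t).$$

If $t<u_0$, compare the intervals $[z-t,z]$ and $[u_0-t,u_0]$, which have equal length. At points lying only in the first, $1/m\le1/\mu$. At points lying only in the second, $1/m\ge1/\mu$. Hence

$$\frac{\Pi(z-t)}{\Pi(z)}\le\frac{\Pi(u_0-t)}{\Pi(u_0)}.$$

By Eq. (20), this gives $\Psi(t,z)\ge\theta(z)\Psi(t,u_0)$. Equation (24) at level $u_0$ gives $\Psi(t,u_0)\ge g(t)$, which completes the derivation.
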